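\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\intercal}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cpx}{cpx}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Integer hulls and completely positive extensions of $0/1$ polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fiorini, Massar, Patra and Tiwary proved that a $0/1$ polytope has a completely positive extension of polynomial size whenever a polynomial size circuit recognises its vertices. We replace this sufficient condition by a necessary and sufficient one.

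Let $R\subseteq[0,1]^d$ be any convex set with a completely positive extension of size $k$, and suppose that each $0/1$ point lies either in $R$ or at distance at least $\eps$ from it. We show that the integer hull of $R$ has a completely positive extension of size polynomial in $k$, $d$ and $\log(1/\eps)$. The proof turns the conic description into a mixed-binary linear one. It follows that a $0/1$ polytope has a small completely positive extension if and only if its vertex set has a small mixed-binary linear formulation with real coefficients.

We also show that almost all $0/1$ polytopes in $\RR^d$ require completely positive matrices of order $\Omega((2^d/d)^{1/4})$, which is tight up to a factor $\poly(d)$. For the travelling salesman polytope on $N$ cities, order $O(N^{3/2})$ suffices.
\end{abstract}

\section{Introduction}

To optimise over a set $X\subseteq\{0,1\}^d$ by convex programming, one tries to write $\conv(X)$ as a projection of an affine section of a cone of small dimension. For each family of cones one would like to know for which sets $X$ this can be done.

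For nonnegative orthants and positive semidefinite cones, very simple sets $X$ are already out of reach. This was shown in~\cite{FMPTW} for linear extensions and in~\cite{LRS} for semidefinite extensions. The semidefinite bounds have recently been made much stronger~\cite{KL,OpenAI,PP}. In particular, Pelleriti and Pokutta~\cite{PP} give graphs on $d$ vertices whose stable set polytopes have semidefinite extension complexity $2^{\Omega(d)}$.

The completely positive cone behaves differently. Burer~\cite{Burer} reformulated mixed-binary programs as linear programs over this cone, and asked which other problems can be represented in this way. Building on his work and on that of Maksimenko~\cite{Maks}, Fiorini, Massar, Patra and Tiwary~\cite[Theorem~7]{FMPT} proved that $\conv(X)$ has a polynomial size completely positive extension if $X$ is recognised by a polynomial size circuit. They also related such extensions to one-way communication in a generalised probabilistic theory (GPT). Both results give sufficient conditions. We know of no converse.

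Our main result, Theorem~\ref{thm:main}, is that for the completely positive cone a very weak relaxation is as good as an exact description. Suppose that a convex set $R\subseteq[0,1]^d$ containing $X$ has a completely positive extension of size $k$, and stays at distance $\eps$ from the other $0/1$ points. Then $\conv(X)$ has a completely positive extension of size $\poly(k,d,\log(1/\eps))$. The theorem of~\cite{FMPT} is the case in which $R$ is the standard linear relaxation of a circuit. Here $R$ may be any linear, semidefinite or completely positive relaxation, with arbitrary real coefficients. The hypothesis is also necessary, since one can take $R=\conv(X)$.

The proof shows more: $X$ has a small mixed-binary \emph{linear} formulation. Hence, up to a polynomial, the completely positive extension complexity of a $0/1$ polytope is the size of the smallest such formulation of its vertex set (Theorem~\ref{thm:equiv}). This settles Burer's question for polynomial size extensions of $0/1$ polytopes: his construction already reaches all polytopes that have one. It also identifies the $0/1$ polytopes whose slack matrices are easy for the GPT considered in~\cite{FMPT}.

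There are two obstacles. Complete positivity is expressed by quadratic equations, and a vertex need not lift to a matrix of rank one or to a rational matrix. Moreover the data cannot simply be rounded. Rothvo\ss~\cite{Rothvoss} and Bri\"et, Dadush and Pokutta~\cite{BDP} round linear and semidefinite extensions after rescaling them. Such rescaling relies on automorphisms of the cone~\cite{BPT}, and the completely positive cone has only diagonal scalings and permutations~\cite{GST}. We keep the maximum volume argument of~\cite{Rothvoss}, but we round only the coefficients of linear combinations of copositive matrices, never the matrices themselves. Each rounded combination that fails to be copositive has a witness that solves a linear system. These witnesses turn out to generate enough of the cone.

Our second result, Theorem~\ref{thm:count}, is that almost all $0/1$ polytopes need completely positive extensions of size $\Omega((2^d/d)^{1/4})$. The exponent $1/4$ was known for the weaker semidefinite extensions~\cite{BDP}. A bound $2^{\Omega(d)}$ for completely positive extensions can be derived from Hrube\v{s}'s counting theorem for formulas over the reals~\cite{Hrubes}. Like him we count sign patterns, but we do so on a variety of low dimension, which replaces the missing rescaling and gives the correct exponent.

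Finally we give upper bounds. Size $2^{d/4}\poly(d)$ suffices for almost all $0/1$ polytopes, and size $O(2^{d/3})$ for all of them. For the travelling salesman polytope on $N$ cities we obtain size $O(N^{3/2})$, whereas the construction of~\cite{FMPT} has size $\Omega(N^2)$.

Some limits should be stated. Theorem~\ref{thm:main} asserts the existence of a formulation and gives no algorithm for finding it. We do not know whether its real coefficients can always be replaced by rationals of polynomial length. If so, the class we characterise would be NP/poly. The exponent for the worst $0/1$ polytope remains between $1/4$ and $1/3$.

Sections 2 and 3 contain the main result. Sections 4 and 5 depend only on Section 2.

\section{Extensions, formulations and relaxations}

\subsection{Completely positive extensions}

We use the notation of~\cite{FMPT} for the cones. The space $\Sym^k$ of real symmetric $k\times k$ matrices carries the scalar product $\langle A,Y\rangle=\Tr(AY)$. The \emph{completely positive cone} $C_k^*$ is generated by the matrices $vv^\tp$ with $v\geq0$. Its dual $C_k$ consists of the \emph{copositive} matrices, those $A$ with $v^\tp Av\geq0$ for all $v\geq0$. If the inequality is strict for $v\neq0$, then $A$ is \emph{strictly copositive}.

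A \emph{completely positive extension of size $k$} of a set $R\subseteq\RR^d$ is a description
\begin{equation}\label{eq:ext}
R=\{x\in\RR^d\mid \exists Y\in C_k^*:\ Ex+F(Y)=g\}
\end{equation}
with real linear maps $E$ and $F$. We write $\cpx(R)$ for the least possible $k$. Principal submatrices and direct sums of completely positive matrices are completely positive, so every larger size is possible too.

Every nonnegative $t\times t$ matrix $W$ is the off-diagonal block of the matrix $\sum_{i,j}W_{ij}(e_i+e_{t+j})(e_i+e_{t+j})^\tp\in C^*_{2t}$, and completely positive matrices have nonnegative entries. Such a block can therefore hold slack variables:
\begin{equation}\label{eq:ineq}
\text{imposing $m$ linear inequalities increases the size by at most $2\lceil\sqrt m\,\rceil$.}
\end{equation}
Also, the $k\times(k+1)$ matrix $J=(I\mid-\one)$ maps $\RR^{k+1}_+$ onto $\RR^k$, so $Y\mapsto JYJ^\tp$ maps $C^*_{k+1}$ onto the positive semidefinite cone. Thus a linear or semidefinite extension of size $k$ gives a completely positive one of size $k+1$.

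\subsection{Mixed-binary formulations}

Throughout, $X$ is a nonempty subset of $\{0,1\}^d$ and $\bar X=\{0,1\}^d\setminus X$. A \emph{mixed-binary system} is a finite system of linear equations and non-strict linear inequalities, with real coefficients, in binary and real variables. Its \emph{size} is the number of variables plus the number of inequalities. It is a \emph{formulation} of $X$ if $X$ is the projection of its solution set to the first $d$ binary variables. We write $\mb(X)$ for the least size of a formulation.

We shall use the standard linearisation of a product. If $b$ is binary, $u$ is a linear expression and $T$ is a constant, then
\begin{equation}\label{eq:prod}
|p|\leq Tb,\qquad |u-p|\leq T(1-b)
\end{equation}
imply $p=bu$. Conversely, they hold for $p=bu$ whenever $|u|\leq T$.

The following is essentially Burer's theorem~\cite{Burer}. The idea of merging all constraints into one copositive form appears in~\cite{AKK}. We give the proof because we need the form later.

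\begin{thm}[Burer]\label{thm:burer}
Consider a mixed-binary system of size $s$ with binary variables $z\in\{0,1\}^p$. There is a copositive matrix $H$ of order $k\leq2s+1$, with rows indexed from $0$, such that the leading $(p+1)\times(p+1)$ blocks of the matrices in
\begin{equation}\label{eq:face}
\{Y\in C_k^*\mid Y_{00}=1,\ \langle H,Y\rangle=0\}
\end{equation}
form the convex hull of the matrices $\binom1z\binom1z^\tp$, where $z$ runs over the binary parts of solutions. In particular, $\cpx(\conv X)\leq2\mb(X)+1$.
\end{thm}

\begin{proof}
Split each real variable into two nonnegative ones and add slack variables. The system becomes $Bz+B'u=b$ with $u\in\RR^q_+$ and $2p+q\leq2s$. For $v=(v_0,z,\bar z,u)\in\RR^{1+2p+q}$ put $\xi_i=v_0-z_i-\bar z_i$, and define $H$ by
\begin{equation}\label{eq:H}
v^\tp Hv=\|Bz+B'u-v_0b\|_2^2+\sum_{i=1}^p(\xi_i^2+z_i\bar z_i).
\end{equation}
This form is copositive. Its nonnegative zeros with $v_0=1$ are exactly the vectors $(1,z,\one-z,u)$ with $(z,u)$ a solution, and those with $v_0=0$ have $z=0$. The matrices in~\eqref{eq:face} are the sums $\sum vv^\tp$ over nonnegative zeros with $\sum v_0^2=1$. The claim follows.
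\end{proof}

\subsection{Relaxations}\label{sec:relax}

Let $0<\eps\leq1$. A convex set $R$ with $X\subseteq R\subseteq[0,1]^d$ is an \emph{$\eps$-relaxation} of $X$ if $\|x-y\|_1\geq\eps$ for all $x\in R$ and $y\in\bar X$. For $y\in\bar X$ define the affine function
\[
f_y(x)=\sum_{i:\,y_i=0}x_i+\sum_{i:\,y_i=1}(1-x_i)-\frac\eps2 .
\]
On $[0,1]^d$ it equals $\|x-y\|_1-\eps/2$. Hence $\eps/2\leq f_y\leq d$ on $R$, and $f_y(y)=-\eps/2$. Since $\|x-y\|_1$ is affine on the cube, $\conv(X)$ is a $1$-relaxation of $X$.

The next lemma is a variant of the factorisation theorem of Gouveia, Parrilo and Thomas~\cite{GPT}. As $f_y$ is strictly positive on $R$, it needs no assumption about interior points.

\begin{lem}\label{lem:cert}
Suppose that $X$ has an $\eps$-relaxation $R$ with $\cpx(R)\leq k$, and that $\bar X\neq\emptyset$. Let $n=k+d$.
\begin{enumerate}
\item[(a)] There are matrices $U_x\in C_n^*$ for $x\in X$, and strictly copositive matrices $A_y\in\Sym^n$ for $y\in\bar X$, such that $\langle A_y,U_x\rangle=f_y(x)$.
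\item[(b)] There are $y_1,\dots,y_m\in\bar X$, with $1\leq m\leq2n^2$, that have the following property. Write $f_i=f_{y_i}$ and $A_i=A_{y_i}$. For each $y\in\bar X$ there is $c\in[-1,1]^m$ with $f_y=\sum_ic_if_i$ and $A_y=\sum_ic_iA_i$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take an extension~\eqref{eq:ext} of size $n-1$. Since $R$ is nonempty and bounded, $E$ is injective. So $R=\pi(C^*_{n-1}\cap L)$ for an affine map $\pi$ and an affine subspace $L=\{Y\mid\Lambda(Y)=0\}$, with $\Lambda$ affine. For each $x\in X$ choose a preimage $Y_x\in C^*_{n-1}\cap L$. Take $T>\max_x\Tr Y_x$ and put $U_x=Y_x\oplus(T-\Tr Y_x)$.

Let $\Delta=\{U\in C_n^*\mid\Tr U=T\}$, and write $U'$ for the leading block of order $n-1$ of $U$. Fix $y\in\bar X$. The compact convex set
\[
\{(\Lambda(U'),\,f_y(\pi(U')))\mid U\in\Delta\}
\]
does not meet the ray $\{0\}\times(-\infty,0]$. By strict separation there are $\lambda$ and $\mu$ such that
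\[
\langle\lambda,\Lambda(U')\rangle+\mu f_y(\pi(U'))>0\qquad\text{for all }U\in\Delta .
\]
Taking $U=U_x$ shows that $\mu>0$, so we may assume $\mu=1$. On the hyperplane $\Tr U=T$ the left-hand side agrees with a linear function $\langle A_y,U\rangle$. This function is positive on $\Delta$, so $A_y$ is strictly copositive, and its value at $U_x$ is $f_y(x)$.

(b) The pairs $(f_y,A_y)$ span a space of dimension $m\leq d+1+\binom{n+1}2\leq2n^2$. As in~\cite{Rothvoss}, choose among them a basis of this space whose determinant is largest in absolute value. Cramer's rule gives $|c_i|\leq1$.
\end{proof}

Given these data, we write $A(c)=\sum_ic_iA_i$ for $c\in\RR^m$, and $\mathbf f(x)=(f_1(x),\dots,f_m(x))^\tp$.

\subsection{Testing copositivity}

For $A\in\Sym^n$ and $z\in\{0,1\}^n$ let
\[
M(A,z)=I-\diag(z)(I+A).
\]
The following criterion is a form of a classical argument, see~\cite{CHL,Vavasis}.

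\begin{lem}\label{lem:test}
The matrix $A$ fails to be copositive if and only if, for some nonzero $z\in\{0,1\}^n$, the matrix $M(A,z)$ is invertible and $v=M(A,z)^{-1}z$ is nonnegative. Every such $v$ satisfies $v^\tp Av<0$.
\end{lem}

\begin{proof}
Let $S$ be the support of $z$ and $A_S$ the corresponding principal submatrix. Then $M(A,z)$ is invertible if and only if $A_S$ is. The equation $M(A,z)v=z$ says that $v$ vanishes outside $S$ and $A_Sv_S=-\one$. So a nonnegative solution is nonzero and has $v^\tp Av=-\one^\tp v<0$.

Conversely, suppose that the minimum $\mu$ of $w^\tp Aw$ over the standard simplex is negative. Take a minimiser $w$ with smallest support $S$. Stationarity gives $A_Sw_S=\mu\one$. Suppose that $h\neq0$ is supported on $S$ and $A_Sh_S=0$. Then $\mu\one^\tp h=w^\tp Ah=0$. Moving from $w$ in direction $h$ thus preserves both the coordinate sum and the value, and leads to a minimiser with smaller support. This is impossible, so $A_S$ is invertible, and we can take $v=w/|\mu|$.
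\end{proof}

\section{Integer hulls}

\subsection{From a relaxation to an exact extension}

\begin{thm}\label{thm:main}
Suppose that $X\subseteq\{0,1\}^d$ has an $\eps$-relaxation with a completely positive extension of size $k$, and let $n=k+d$. Then
\[
\cpx(\conv X)\ \leq\ 2\mb(X)+1\ =\ O\big(n^6\log(n/\eps)\big).
\]
\end{thm}

To recover~\cite[Theorem~7]{FMPT}, take a circuit of $p$ NOR gates that recognises $X$. Let all wires range over $[0,1]$ and set the output to $1$. For a gate with inputs $a,b$ and output $z$, impose $1-a-b\leq z\leq\min(1-a,1-b)$. A gate at most doubles the deviation from the Boolean values on a given input, so the projection to the inputs is a $2^{-p}$-relaxation of $X$.

The analogue of Theorem~\ref{thm:main} for linear or semidefinite extensions is false. The edge inequalities $x_i+x_j\leq1$ define a $1$-relaxation of the stable sets of a graph, and its integer hull can have exponential semidefinite extension complexity~\cite{PP}.

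For the proof we may assume $\bar X\neq\emptyset$, since otherwise $\mb(X)=d$. Fix the data of Lemma~\ref{lem:cert}. Let $Q=2^\ell$ be the least power of two with $Q\geq4md/\eps$, and let $\mathcal G=\{-Q,\dots,3Q-1\}^m$. Let $V$ be the finite set of all \emph{nonnegative} vectors of the form
\[
M(A(c),z)^{-1}z,\qquad c\in\mathcal G,\quad z\in\{0,1\}^n,\quad M(A(c),z)\text{ invertible}.
\]
It contains $0$. Put $\phi(v)=(v^\tp A_1v,\dots,v^\tp A_mv)^\tp$, and let $K\subseteq\RR^m_+$ be the cone generated by $\phi(V)$. We first show that $K$ is rich enough to recognise $X$.

\begin{lem}\label{lem:gap}
The $\ell_1$-distance from $\mathbf f(x)$ to $K$ is at most $\eps/4$ if $x\in X$, and at least $\eps/2$ if $x\in\bar X$.
\end{lem}

\begin{proof}
For $y\in\bar X$ take $c$ as in Lemma~\ref{lem:cert}(b). Since $A(c)=A_y$ is copositive, $c^\tp p\geq0$ for all $p\in K$. Hence
\[
\|p-\mathbf f(y)\|_1\geq c^\tp(p-\mathbf f(y))\geq-f_y(y)=\eps/2 .
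\]

Now let $x\in X$ and suppose that the distance exceeds $\eps/4$. By separation there is $c\in[-1,1]^m$ with $c^\tp p\geq0$ for all $p\in K$ and $c^\tp\mathbf f(x)<-\eps/4$. Round upwards, putting $c'_i=\lceil Qc_i\rceil$. Then $c'\in\mathcal G$. For $v\in V$ we have $\phi(v)\geq0$, and therefore
\[
v^\tp A(c')v=c'^\tp\phi(v)\geq Qc^\tp\phi(v)\geq0 .
\]
If $A(c')$ were not copositive, Lemma~\ref{lem:test} would give a vector of $V$ that violates this inequality. So $A(c')$ is copositive. Since $0\leq f_i(x)\leq d$, we obtain
\[
0\leq\langle A(c'),U_x\rangle=c'^\tp\mathbf f(x)\leq Qc^\tp\mathbf f(x)+md<-Q\eps/4+md\leq0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Theorem~\ref{thm:burer}. To bound $\mb(X)$, we describe the matrices $tvv^\tp$ with $v\in V$ without ever multiplying two real variables. Consider the unknowns
\[
c\in\mathcal G,\quad z\in\{0,1\}^n,\quad t\in\RR_+,\quad w\in\RR^n_+,\quad G,W\in\RR^{n\times n}
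\]
and, with $M=M(A(c),z)$, the equations
\begin{equation}\label{eq:block}
MG=I,\qquad Mw=tz,\qquad MW=zw^\tp .
\end{equation}
The first says that $M$ is invertible. With $v=M^{-1}z$, the other two say that $w=tv$ and $W=tvv^\tp$. If $t>0$ then $v\geq0$, so $v\in V$. If $t=0$ then $W=0$. Conversely, every $v\in V$ and $t\geq0$ arise from a solution. Thus $W$ ranges exactly over $\{tvv^\tp\mid t\geq0,\ v\in V\}$.

Take $m$ independent copies of~\eqref{eq:block}, with matrices $W_1,\dots,W_m$. By Carath\'eodory's theorem the vector $(\Tr(A_i\sum_jW_j))_{i\leq m}$ ranges exactly over $K$. Add binary variables $x\in\{0,1\}^d$ and the constraint
\begin{equation}\label{eq:close}
\sum_{i=1}^m\Big|f_i(x)-\Tr\Big(A_i\sum_{j=1}^mW_j\Big)\Big|\leq\frac\eps4 ,
\end{equation}
which takes $O(m)$ variables and linear inequalities. By Lemma~\ref{lem:gap}, the resulting system has a solution with a given $x$ if and only if $x\in X$.

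It remains to make~\eqref{eq:block} linear. Write $c_i=-Q+\sum_{l=0}^{\ell+1}2^lb_{il}$ with binary $b_{il}$. Let $u$ be one of the $2n+1$ columns of $G$, $w$ and $W$. The vector
\[
A(c)u=\sum_{i=1}^mA_i\Big(-Qu+\sum_{l=0}^{\ell+1}2^l\,b_{il}u\Big)
\]
is linear in $u$ and in the $mn(\ell+2)$ products $b_{il}u_a$. The vector $Mu=u-\diag(z)(u+A(c)u)$ needs $n$ further products of a binary variable with a linear expression. The right-hand sides of~\eqref{eq:block} need $n+n^2$ products of the same kind.

Replace each product by a new variable subject to~\eqref{eq:prod}. Whatever the value of $T$, this creates no new solutions. To choose $T$, fix one solution for each of the finitely many $x\in X$, and let $T$ bound the absolute values of all factors in these solutions. Then these solutions survive, and we have a formulation of $X$. Its size is $O(d+m\cdot n\cdot mn\ell)$. Finally, $m\leq2n^2$ and $\ell=O(\log(n/\eps))$.
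\end{proof}

\subsection{Factorisations and the characterisation}

A slack matrix of a polytope lists the values $f(x)$, where $x$ runs over the vertices and $f\geq0$ over the inequalities of a linear description. A \emph{completely positive factorisation of size $k$} writes these values as $\langle A_f,U_x\rangle$ with $U_x\in C_k^*$ and $A_f\in C_k$. By~\cite[Theorem~3]{FMPT}, one exists exactly when the matrix can be computed in expectation by a one-way protocol with nonnegative outputs and subnormalised states from $C_k^*$.

The set~\eqref{eq:face} lies in the boundary of the cone, so conic duality does not immediately supply a factorisation. Indeed, the dual of Burer's program need not attain its optimum~\cite{CDX}. In~\cite{FMPT} a factorisation is obtained for the correlation polytope. We need one in general.

\begin{lem}\label{lem:fact}
Every slack matrix of $\conv(X)$ has a completely positive factorisation of size $2\mb(X)+1$.
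\end{lem}

\begin{proof}
Use the notation of~\eqref{eq:H} for a smallest formulation of $X$. For $x\in X$ let $U_x=vv^\tp$, where $v=(1,z,\one-z,u)$ comes from a solution that projects to $x$. Let $f(x)=a_0+a^\tp x$ be nonnegative on $X$, and define $A_f$ by
\[
v^\tp A_fv=a_0v_0^2+\sum_{i=1}^da_i(2v_0z_i-z_i^2)+\tau\,v^\tp Hv .
\]
Then $\langle A_f,U_x\rangle=f(x)$. We show that $A_f$ is copositive for large $\tau$. By homogeneity and continuity it suffices to consider $v\geq0$ with $v_0=1$.

Put $h=v^\tp Hv$. Let $\hat z_i=1$ if $z_i\geq\bar z_i$, and $\hat z_i=0$ otherwise. In the first case
\[
|2z_i-z_i^2-1|=(z_i-1)^2=(\bar z_i+\xi_i)^2\leq2z_i\bar z_i+2\xi_i^2 .
\]
In the second case $z_i^2\leq z_i\bar z_i$, and
\[
|2z_i-z_i^2|=|z_i^2+2z_i\bar z_i+2z_i\xi_i|\leq4z_i\bar z_i+\xi_i^2 .
\]
Hence $\|z-\hat z\|_2^2\leq2h$ and $v^\tp A_fv\geq f(\hat x)+(\tau-4\|a\|_\infty)h$, where $\hat x=(\hat z_1,\dots,\hat z_d)$. If $\hat x\in X$, this is nonnegative once $\tau\geq4\|a\|_\infty$.

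If $\hat x\notin X$, then $b-B\hat z$ lies outside the closed cone $B'\RR_+^q$. Its distance from this cone is at least some $\eta>0$ independent of $v$, because there are finitely many $\hat z$. On the other hand, the distance is at most $\|B\hat z+B'u-b\|_2\leq\sqrt h+\|B\|\sqrt{2h}$. So $h$ is bounded away from zero in this case, and a large $\tau$ suffices again.
\end{proof}

\begin{thm}\label{thm:equiv}
For a family of $0/1$ polytopes $P=\conv(X)\subseteq\RR^d$ of positive dimension, the following are equivalent.
\begin{enumerate}
\item[(i)] $P$ has a completely positive extension of size $\poly(d)$.
\item[(ii)] $X$ has a $2^{-\poly(d)}$-relaxation with a completely positive extension of size $\poly(d)$.
\item[(iii)] $X$ has a mixed-binary formulation of size $\poly(d)$.
\item[(iv)] $P$ is a coordinate projection of a set~\eqref{eq:face}, with $H$ copositive of order $\poly(d)$.
\item[(v)] The slack matrix of $P$ has a completely positive factorisation of size $\poly(d)$.
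\end{enumerate}
\end{thm}

\begin{proof}
Since $P$ is a $1$-relaxation of $X$, (i) implies (ii). Theorem~\ref{thm:main} shows that (ii) implies (iii). By Theorem~\ref{thm:burer} and Lemma~\ref{lem:fact}, (iii) implies (iv) and (v). Statement (iv) is a special case of (i). Finally (v) implies (i), because a factorisation of the slack matrix over a closed convex cone and its dual yields an extension over that cone~\cite{GPT}.
\end{proof}

For example, if two $0/1$ polytopes have small completely positive extensions, then so does the convex hull of their common vertices, because formulations can be conjoined.

\section{A lower bound for almost all $0/1$ polytopes}

\begin{thm}\label{thm:count}
Let $n=k+d$. At most $2^{O(n^4\log(n/\eps))}$ sets $X\subseteq\{0,1\}^d$ have an $\eps$-relaxation with a completely positive extension of size $k$. Consequently, all but a fraction $o(1)$ of the sets $X$ satisfy
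\[
\cpx(\conv X)=\Omega\big((2^d/d)^{1/4}\big).
\]
\end{thm}

As in~\cite{Rothvoss,BDP}, we assign a short code to each set $X$. We write the matrices $A_i$ in coordinates adapted to their sum $B$, and round them there. The change of coordinates does not preserve the copositive cone, so the code must also describe the image of this cone. That image will depend on only $O(n^2)$ parameters, which keeps the description short.

We use the following consequence of the theorem of Basu, Pollack and Roy~\cite{BPR}. Let $Z\subseteq\RR^N$ be a real algebraic set of dimension $r$, defined by polynomials of degree at most $D$. Then $s$ polynomials of degree at most $D$ realise at most
\begin{equation}\label{eq:bpr}
\sum_{j=0}^r\binom sj4^jD(2D-1)^{N-1}\ \leq\ (4s+1)^r(2D)^N
\end{equation}
sign vectors in $\{-,0,+\}^s$ on $Z$.

\subsection{Adapted coordinates}

Let $r=\binom{n+1}2$, and note that $r\geq3$. A \emph{frame} for a strictly copositive matrix $B\in\Sym^n$ is a list $v_1,\dots,v_r\in\RR^n_+$ such that the matrices $v_jv_j^\tp$ form a basis of $\Sym^n$ and, for every nonzero $v\geq0$, the coefficients in
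\begin{equation}\label{eq:frame}
\frac{vv^\tp}{v^\tp Bv}=\sum_{j=1}^r\lambda_j\frac{v_jv_j^\tp}{v_j^\tp Bv_j}
\end{equation}
satisfy $|\lambda_j|\leq2$. For $u=(u_1,\dots,u_r)\in(\RR^n)^r$, let $v_j=v_j(u)$ be the entrywise square of $u_j$.

\begin{lem}\label{lem:frame}
Let $\mathcal B\subseteq\Sym^n$ be a finite set of strictly copositive matrices. There is a real algebraic set $Z\subseteq\Sym^n\times(\RR^n)^r\times\RR$ of dimension at most $r$, defined by polynomials of degree $n^{O(1)}$, with the following property. For each $B\in\mathcal B$ there is a point $(B,u,t)\in Z$ such that $v_1(u),\dots,v_r(u)$ is a frame for $B$.
\end{lem}

\begin{proof}
Let $\delta(u)$ be the determinant of $v_1v_1^\tp,\dots,v_rv_r^\tp$ in a fixed orthonormal basis of $\Sym^n$, and put
\[
\Psi_B(u)=\delta(u)-\sum_{j=1}^r(v_j^\tp Bv_j)^{r+1}.
\]
The form $\delta$ has degree $4r$. It is not identically zero, and it changes sign when two vectors are exchanged. For $B\in\mathcal B$ the subtracted sum is a form of degree $4r+4$ that is positive for $u\neq0$. So $\Psi_B$ attains a positive maximum, and $\delta>0$ at every maximiser.

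At a maximiser, all coefficients in~\eqref{eq:frame} satisfy $|\lambda_j|\leq1$. Otherwise, replace $v_j$ by the positive multiple of $v$ on which the form $B$ takes the same value. This multiplies $\delta$ by $\lambda_j$ and leaves the sum unchanged. After exchanging two vectors if $\lambda_j<0$, we would have increased $\Psi_B$.

The set $\{v\geq0\mid v^\tp Bv=1\}$ is compact, so every $u$ in some neighbourhood of the maximisers gives a frame. As $\theta\to0$, the maximisers of $\Psi_B(u)-\theta^\tp u$ stay bounded and accumulate only at maximisers of $\Psi_B$. Since $\mathcal B$ is finite, for all small $\theta$ they give frames for every $B\in\mathcal B$. By Sard's theorem we can choose such a $\theta$ that is a regular value of each map $\nabla_u\Psi_B$ with $B\in\mathcal B$.

Now let $B$ range over all of $\Sym^n$, and set
\[
Z=\{(B,u,t)\mid\nabla_u\Psi_B(u)=\theta,\ \ t\det\nabla_u^2\Psi_B(u)=1\}.
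\]
By the choice of $\theta$, this set contains the required points. By the implicit function theorem it is locally the graph of a smooth function of $B$, so its dimension is at most $r$. Its equations have degree $O(nr^2)$.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
For each set $X\neq\{0,1\}^d$ to be counted, fix the data of Lemma~\ref{lem:cert} and put $B=A_1+\dots+A_m$. Apply Lemma~\ref{lem:frame} to the set of all these matrices $B$, and fix a point of $Z$ and its frame for each $X$. Define a linear isomorphism $\rho:\Sym^n\to\RR^r$ by
\[
\rho(A)_j=\frac{v_j^\tp Av_j}{v_j^\tp Bv_j}.
\]
Then $\rho(A_i)\geq0$ and $\sum_i\rho(A_i)=\rho(B)=\one$. By~\eqref{eq:frame},
\begin{equation}\label{eq:dom}
\|\rho(A)\|_\infty\leq\gamma\quad\Longrightarrow\quad 2r\gamma B\pm A\in C_n .
\end{equation}

Let $Q=\lceil25n^7/\eps\rceil$. The \emph{code} of $X$ consists of the points $y_1,\dots,y_m$, the integer vectors $\lfloor Q\rho(A_i)\rfloor$ for $i\leq m$, and the set
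\[
\Gamma=\big\{g\in\{0,\dots,Q+2r\}^r\mid\rho^{-1}(g)\in C_n\big\}.
\]

We claim that the code determines $X$. Suppose that $X$ and $X'$ have the same code and that $y\in X'\setminus X$. Mark the data of $X'$ with primes. The functions $f_1,\dots,f_m$ are the same for both sets. Take $c\in[-1,1]^m$ with $f_y=\sum_ic_if_i$ and $A_y=A(c)$. Then $\rho(A_y)\in[0,1]^r$. Put $g=\lfloor Q\rho(A_y)\rfloor+2r\one$, so that
\[
\rho^{-1}(g)=QA_y+2rB+E\qquad\text{with }\|\rho(E)\|_\infty\leq1 .
\]
By~\eqref{eq:dom} this matrix is copositive, and so $g\in\Gamma=\Gamma'$. Since $Q\|\rho(A_i)-\rho'(A'_i)\|_\infty\leq1$ for all $i$, we also have
\[
\rho'^{-1}(g)=QA'(c)+2rB'+E'\qquad\text{with }\|\rho'(E')\|_\infty\leq m+1 .
\]
Adding the copositive matrix $2r(m+1)B'-E'$, we find that $QA'(c)+2r(m+2)B'$ is copositive. But its scalar product with $U'_y$ is
\[
Qf_y(y)+2r(m+2)\sum_if_i(y)\leq-\frac{Q\eps}2+2r(m+2)md\leq-\frac{Q\eps}2+12n^7<0 .
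\]
This contradiction proves the claim.

The first two parts of the code take $2^{O(n^4\log Q)}$ values. To count the sets $\Gamma$, note that $\rho^{-1}(g)$ is the solution $A$ of the linear equations $\langle A,v_jv_j^\tp\rangle=g_j\,v_j^\tp Bv_j$. By Cramer's rule, the entries of $\delta(u)^2\rho^{-1}(g)$ are polynomials of degree $O(r)$ in $(B,u)$. By Lemma~\ref{lem:test}, copositivity of a matrix $A$ is determined by the signs of $\det M(A,z)$ and of the entries of $\adj(M(A,z))z$, for $z\in\{0,1\}^n$.

Thus $\Gamma$ is determined by the signs, at a point of $Z$, of a fixed list of $s=(n+1)2^n(Q+2r+1)^r$ polynomials of degree $n^{O(1)}$. The ambient dimension is $O(n^3)$. By~\eqref{eq:bpr}, the number of possible $\Gamma$ is at most
\[
(4s+1)^r\,n^{O(n^3)}=2^{O(n^4\log Q)} .
\]
This proves the first assertion. For the second, take $\eps=1$ and $k=\lfloor c_0(2^d/d)^{1/4}\rfloor$. If the constant $c_0>0$ is small and $d$ is large, the count is at most $2^{2^{d-1}}$.
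\end{proof}

\section{Upper bounds}

\subsection{Almost all $0/1$ polytopes}

We now show that the exponent in Theorem~\ref{thm:count} cannot be raised. The construction stores $\bar X$ in Bloom filters~\cite{Bloom}, which are tested only in expectation.

\begin{thm}\label{thm:typical}
Suppose that every open halfspace disjoint from $X$ contains at most $L$ points of $\{0,1\}^d$, where $L$ is a positive integer. Then $\cpx(\conv X)\leq\poly(d,L)\,2^{d/4}$. In particular, $\cpx(\conv X)\leq\poly(d)\,2^{d/4}$ for all but a fraction $o(1)$ of the sets $X$.
\end{thm}

\begin{proof}
For $d\geq2$, at most $2^{d^2}$ subsets of the cube are cut out by halfspaces~\cite{Muroga}. By a union bound, a uniformly random $X$ satisfies the hypothesis with $L=2d^2$ with probability $1-o(1)$. So it suffices to prove the first assertion.

Read the points of the cube as integers in binary. A \emph{class} is a residue class modulo one of the first $d(d+1)L$ primes. There are $\poly(d,L)$ classes. Put $\kappa=dL+1$. We claim that a probability distribution $\mu$ on the cube has its mean in $\conv(X)$ if
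\begin{equation}\label{eq:light}
\kappa\,\mu(y)\leq\mu(K)\qquad\text{for all classes $K$ and all }y\in K\cap\bar X .
\end{equation}

Let $f$ be an affine function that is nonnegative on $X$ but not on the whole cube. Scale it so that its minimum on the cube is $-1$. Then $f(x)=\sum_iw_i\tilde x_i-1$, where $w_i\geq0$ and each $\tilde x_i$ is $x_i$ or $1-x_i$. Let $S$ and $S'$ be the sets of $0/1$ points with $f<0$ and $f<1/d$, respectively. A point of $S'\setminus S$ has a term $w_i\tilde x_i\geq1/d$, and flipping that coordinate leads into $S$. Hence $|S|\leq L$ and $|S'|\leq(d+1)L$.

The difference of two distinct points has fewer than $d$ prime divisors. So each $y\in S$ lies in a class $K$ with $K\cap S'=\{y\}$. With $\nu=1-\mu(S')$, condition~\eqref{eq:light} gives $\kappa\mu(y)\leq\mu(y)+\nu$, that is, $\mu(y)\leq\nu/(dL)$. The mean of $f$ is therefore at least $\nu/d-\mu(S)\geq0$. This proves the claim.

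Next we enforce~\eqref{eq:light} with few inequalities. Let $M=2^{\lceil d/2\rceil}$, and partition $\bar X$ into at most $M$ groups of at most $M$ points. Let $T=2d\kappa$, and let $b$ be the least integer with $2^b\geq8\kappa M$. Choose independent uniformly random linear maps $\chi_1,\dots,\chi_T:\mathbb F_2^d\to\mathbb F_2^b$. For a group $G$, let $n_G(x)$ be the number of $t$ with $\chi_t(x)\in\chi_t(G)$. Then $n_G=T$ on $G$, while for $x\in X$
\[
\Pr[n_G(x)\geq2d]\leq\binom T{2d}(8\kappa)^{-2d}\leq(e/8)^{2d}<2^{-2d}.
\]
There are at most $2^{2d}$ pairs $(x,G)$, so we can fix the maps such that $n_G\leq2d$ on $X$ for all $G$. The inequalities
\begin{equation}\label{eq:bloom}
\sum_{x\in K}\mu(x)\,n_G(x)\leq2d\,\mu(K)\qquad\text{for all classes $K$ and groups $G$}
\end{equation}
then hold for every $\mu$ supported on $X$, and they imply~\eqref{eq:light}. So the means of the distributions satisfying~\eqref{eq:bloom} form exactly $\conv(X)$.

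These inequalities are linear in the numbers $\mu(K\cap\chi_t^{-1}(a))$. Split $a=(a',a'')$ and $\chi_t=(\chi'_t,\chi''_t)$ into parts of at most $\lceil b/2\rceil$ bits. The indicator of $K\cap\chi_t^{-1}(a)$ is the product of the two bits
\[
[\,x\in K\text{ and }\chi'_t(x)=a'\,]\qquad\text{and}\qquad[\,\chi''_t(x)=a''\,].
\]
There are $\poly(d,L)\,2^{d/4}$ such bits, and each is computed from $x$ by $\poly(d,L)$ gates. Apply Theorem~\ref{thm:burer} to the mixed-binary system that describes these circuits, with $x$ unconstrained. The mean of $\mu$ and the numbers $\mu(K\cap\chi_t^{-1}(a))$ then appear as entries of $Y$, with $\mu$ ranging over all distributions on the cube. By~\eqref{eq:ineq}, the $\poly(d,L)\,2^{d/2}$ inequalities~\eqref{eq:bloom} add $\poly(d,L)\,2^{d/4}$ to the size.
\end{proof}

\subsection{All $0/1$ polytopes}

For an arbitrary $X$, the construction of~\cite{FMPT} applied to an optimal circuit gives size $O(2^d/d)$. The linear extensions of size $O(2^d/d)$ noted by Hrube\v{s} and Talebanfard~\cite{HT} give $O(2^{d/2}/\sqrt d)$ by~\eqref{eq:ineq}. One does better by packing the truth table into large coefficients.

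\begin{thm}\label{thm:all}
Every $0/1$ polytope in $\RR^d$ has a completely positive extension of size $O(2^{d/3})$.
\end{thm}

\begin{proof}
Cut $x$ into three blocks of at most $\lceil d/3\rceil$ bits, and read them as integers $x^1,x^2,x^3$ in $\{0,\dots,q-1\}$, where $q=2^{\lceil d/3\rceil}$. For $j=1,2,3$ introduce a binary vector $u^j$ with $\sum_au^j_a=1$ and $\sum_aau^j_a=x^j$. Let $T_{ab}$ be the sum of $2^c$ over all $c$ with $(a,b,c)\in X$. With one more binary vector $z$, impose
\[
\Big|\sum_c2^cz_c-\sum_bT_{ab}u^2_b\Big|\leq2^q(1-u^1_a)\quad\text{for all }a,\qquad u^3_c\leq z_c\quad\text{for all }c .
\]
All indices run over $\{0,\dots,q-1\}$. The first constraints hold exactly when $z$ is the binary expansion of $T_{x^1x^2}$. The others then say that $x\in X$. So $\mb(X)=O(q)$, and Theorem~\ref{thm:burer} applies.
\end{proof}

\subsection{The travelling salesman polytope}

The construction of~\cite{FMPT} spends at least one row of the matrix on each coordinate of the polytope. When the vertices are sparse, the coordinates can be placed off the diagonal instead.

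\begin{thm}\label{thm:tsp}
The travelling salesman polytope on $N\geq3$ cities has a completely positive extension of size $O(N^{3/2})$. This order is optimal among extensions in which the projection is linear and every vertex is the image of a rank one matrix.
\end{thm}

The extensions of~\cite{FMPT} and of Theorem~\ref{thm:burer} are of this kind. The lower bound is a dimension count, like the one used for set membership in~\cite{RSV}.

\begin{proof}
Number the cities $0,\dots,N-1$ and let $q=\lceil\sqrt N\rceil$. For each city $i$ take binary vectors $\alpha^i,\beta^i$, indexed by $\{0,\dots,q-1\}$ and each with coordinate sum $1$. They encode the successor $\sigma(i)=q\sum_aa\alpha^i_a+\sum_bb\beta^i_b$. The map $\sigma$ is a cycle through all cities if and only if, for some rearrangement $p_1,\dots,p_N$ of the cities, the pairs $(p_t,p_{t+1})$ are a rearrangement of the pairs $(i,\sigma(i))$. Here $p_{N+1}=p_1$.

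Take a sorting network with $O(N\log^2N)$ comparators~\cite{Batcher}, and replace each comparator by a switch controlled by a binary variable. The resulting network realises all permutations, and by~\eqref{eq:prod} each switch has a mixed-binary description of constant size. Two such networks express the condition on $\sigma$. The whole system has size $O(N^{3/2})$. The indicator of the arc from $i$ to $qa+b$ is the product $\alpha^i_a\beta^i_b$. So in Theorem~\ref{thm:burer} each edge variable is a sum of two entries of $Y$, which proves the upper bound.

For the lower bound, suppose that each tour is $\pi(vv^\tp)$ for some $v\in\RR^k$, with $\pi$ linear. For a tour $\tau$, the product $\prod_{e\in\tau}\pi(vv^\tp)_e$ is a form of degree $2N$ in $v$. It equals $1$ at the vector of $\tau$ and $0$ at the vectors of all other tours. These forms are thus linearly independent, whence
\[
\frac{(N-1)!}2\leq\binom{k+2N-1}{2N}\leq\Big(\frac{e(k+2N)}{2N}\Big)^{2N}.
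\]
Taking $2N$-th roots gives $k=\Omega(N^{3/2})$.
\end{proof}

\end{document}
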